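# The Cost of Accuracy in Convex Discrete Stochastic Optimization on Integer Boxes

Claude

*Autonomous unpublished manuscript*

# Abstract

We consider a loss function on the grid $\{-N,\dots,N\}^p$ that has a convex extension, takes values in $[0,1]$, and can be measured only at grid points, with noise of bounded variance. We determine, up to constants in the inner exponent, how many measurements are needed to reach expected error $\varepsilon$. For $C/N\le\varepsilon\le c$, where $c$ and $C$ are absolute constants, the number is

$$\exp\Big(p\cdot\exp\big(-\Theta(\varepsilon^2N+\log(\varepsilon N))\big)\Big),$$

apart from a factor polynomial in $p$ and $N$. Thus the cost is exponential in the dimension on a fixed grid, but at a fixed accuracy the exponential rate itself decays exponentially in $N$. No smoothness, Lipschitz, or submodularity condition is assumed.

The main upper bound comes from a new simultaneous perturbation algorithm with two measurements per iteration. The lower bound applies to all adaptive randomized algorithms, even without noise. We count measurements only, not arithmetic operations.

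# Chapter 1. Introduction

Section 1.1 gives the motivation. Section 1.2 states the problem and reviews earlier work, and Section 1.3 presents the main theorem.

## 1.1 Motivation

Wang (2013) studies discrete simultaneous perturbation stochastic approximation (DSPSA), a grid version of the method of Spall (1992). Each iteration takes two noisy measurements, whatever the dimension. Convergence is proved under an inner product condition that convexity does not imply. The experiments nevertheless show good progress on a 200-dimensional convex loss that violates the condition. The best choice of perturbation distribution is left open.

Convexity alone does not make DSPSA efficient. Take the loss $\max_i\theta_i$, with no noise, Bernoulli $\pm1$ perturbations, and a starting point with equal components. The two measurements agree unless all components of the perturbation are equal. The first move therefore takes $2^{p-1}$ iterations on average, however fine the grid is.

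This raises the question of what any method can gain from convexity when only grid points can be measured. On $\{0,1\}^p$ it gains nothing, because every function has a convex extension. On a continuous box, polynomially many measurements suffice. We describe the transition between these cases.

## 1.2 Convex Discrete Stochastic Optimization

### 1.2.1 Problem Statement

Let $B=[-N,N]^p$, where $N$ is a positive integer, and let $\Theta=B\cap\mathbb Z^p$. We call $L:\Theta\to[0,1]$ a *convex loss* if it is the restriction of a convex function on $B$. Its largest convex extension $\bar L$ is polyhedral and takes values in $[0,1]$. In particular, $\bar L$ has a subgradient at every point of $B$. Let $\theta^*$ minimize $L$, and put $L^*=L(\theta^*)$.

A measurement at $\theta\in\Theta$ is an independent draw from a distribution with mean $L(\theta)$ and variance at most $\sigma^2$. The distribution may depend on $\theta$. An algorithm chooses its measurement points adaptively, possibly at random, and returns a point $\hat\theta\in\Theta$.

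Let $Q=Q(p,N,\varepsilon,\sigma)$ be the smallest number of measurements with which some algorithm achieves

$$E\,L(\hat\theta)-L^*\le\varepsilon$$

for every convex loss and all such noise distributions.

Throughout, $\|\cdot\|$ is the maximum norm and logarithms are natural. We will use the following consequence of convexity: for $0<\delta\le1$,

$$\|x-(1-\delta)\theta^*\|\le\delta N\quad\Longrightarrow\quad x\in B\ \text{ and }\ \bar L(x)\le L^*+\delta. \tag{1.1}$$

### 1.2.2 Previous Work on Algorithms

**Stochastic approximation type algorithms.** Zhang et al. (2023) obtain polynomial simulation costs for $L^\natural$-convex losses. This is a special class in which a subgradient of the convex extension can be computed from $p+1$ grid values. A general convex loss has no such formula.

**Exact algorithms.** Larson et al. (2021) give a method for exact convex minimization from values at integer points. Veselov et al. (2020) give a comparison-based method that is polynomial in fixed dimension. Exact minimization has a cost exponential in the number of integer variables; Kerger (2026) gives a recent lower bound for mixed problems. These works do not determine the saving from a relaxed accuracy.

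**Approximately convex optimization.** If $\bar L$ has Lipschitz constant $O(1/N)$, rounding gives its values up to $O(1/N)$. The results of Belloni et al. (2015) and Risteski and Li (2016) then give polynomial cost when $\varepsilon$ is at least of order $\min\{p/N,\ p^{1/4}/\sqrt N\}$. This is vacuous when $N$ is much smaller than $\sqrt p$.

With larger budgets, the random walk argument of Applegate and Kannan (1991) and Belloni et al. (2015) leads to a cost of $\exp(O(p/(\varepsilon N)))$ times a polynomial. Chapter 3 adapts their argument. Chapter 4 follows the general plan of hiding a random direction, as in Risteski and Li (2016). Here, however, the measurements must be exact values of a convex function.

**Finite differences at random points.** Lee et al. (2018) and van Apeldoorn et al. (2020) show that finite differences at a random point approximate a subgradient, because second differences telescope. We use this idea in Lemma 2.3. Their estimates require the differencing step to be smaller than the sampling box by a factor polynomial in $p$, which a coarse grid does not allow.

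## 1.3 Summary of Main Results

**Theorem 1.1.** There are absolute constants $c,C>0$ with the following property. Assume $C/N\le\varepsilon\le c$, and put $\Psi=\varepsilon^2N+\log(\varepsilon N)$. Then, for all $p\ge1$ and $\sigma\ge0$,

$$\tfrac12\exp\big(p\,e^{-C\Psi}\big)-1\ \le\ Q\ \le\ (1+\sigma^2)(pN)^C\exp\big(p\,e^{-c\Psi}\big).$$

*Remarks:*

1. Fix $\varepsilon\le c$ and a sufficiently large $N$. As $p\to\infty$, all limit points of $p^{-1}\log Q$ are $\exp(-\Theta(\varepsilon^2N))$. The argument through approximate convexity gives only $O(1/(\varepsilon N))$.

2. Fix $\varepsilon\le c$ and let $\varepsilon^2N\sim\alpha\log p$. For small constant $\alpha>0$, the cost is $\exp(p^{1-\Theta(\alpha)})$. For large constant $\alpha$, it is polynomial. The transition therefore passes through a range of stretched exponential costs.

3. If also $\varepsilon\le N^{-1/2}$, Theorems 3.1 and 4.1 are more precise. Apart from the polynomial factor, $\log Q$ lies between constant multiples of $p/(\varepsilon N)^2$ and $p\log(2pN)/(\varepsilon N)^2$.

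Chapter 2 contains the main algorithm, which accounts for the term $\varepsilon^2N$. Chapter 3 accounts for the term $\log(\varepsilon N)$. Chapter 4 proves the lower bound, Chapter 5 combines the three results, and Chapter 6 concludes.

# Chapter 2. Banded Simultaneous Perturbation Algorithm

In this chapter we describe the algorithm, establish two properties of its mean update, and bound its finite sample error. We assume $0<\varepsilon\le1$ and $\varepsilon^2N\ge3084$.

## 2.1 Algorithm Description

For a perturbation of bounded size, the finite difference error is hard to control in the coordinates that fall near the ends of its range. We make these coordinates rare, and guess the values of a good solution on them. The guess is extended to all coordinates by a conditional mean. The exponential part of the cost is then the cost of guessing only the rare coordinates.

Set

$$w=\Big\lceil\frac{256}{\varepsilon}\Big\rceil,\qquad H=\Big\lfloor\frac{\varepsilon^2N}{1028}\Big\rfloor-2,\qquad q=\frac{\varepsilon N}{16},\qquad n=\Big\lceil\frac8\varepsilon\Big\rceil+1.$$

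Then $H\ge1$, and

$$w(H+2)\le\frac{\varepsilon N}4,\qquad \beta:=\frac{q(w+1)}8\ge2N. \tag{2.1}$$

For $-H-1\le j\le H$, the *band* $I_j$ is the set $\{jw,\dots,jw+w-1\}$. Its level is $|j+\frac12|-\frac12$. The two bands of level $H$ are called *outer*, and the others *inner*.

The *banded distribution* gives probability $2^{-l-2}$ to each band of level $l<H$, and $2^{-H-1}$ to each outer band. It is uniform within each band. Adjacent bands have probabilities within a factor of two.

Define $s(t)=1$ if $t$ is the largest point of an inner band, $s(t)=-1$ if it is the smallest point of an inner band, and $s(t)=0$ otherwise. We apply $s$ to vectors componentwise.

Let $\mathcal A$ consist of $n$ equally spaced numbers from $-(1-\varepsilon/2)N$ to $(1-\varepsilon/2)N$. The state of the algorithm is a probability distribution $\nu_k$ on the candidate set $\mathcal A^p$. The gain $a$ and the number of iterations $M$ are specified in Theorem 2.1.

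**Step 1.** Let $\nu_0$ be uniform, and set $k=0$.

**Step 2.** Generate $\Delta$ with independent banded components. Let $S$ be the set of coordinates that lie in outer bands. Draw a pattern $A$ uniformly from $\mathcal A^S$, and independently draw $U$ uniformly from $[0,1]^p$.

**Step 3.** Let $\theta$ be the mean of $\nu_k$, and let $m$ be its mean conditional on $z_S=A$. With $[\cdot]$ denoting rounding to the nearest integer, put

$$X_k=[\theta]+\Delta,\qquad R=\big\lfloor (m-\theta)/q+U\big\rfloor,\qquad Y_k=X_k+R.$$

**Step 4.** Take measurements $y^0$ at $X_k$ and $y^+$ at $Y_k$. For each candidate $z$, form the score

$$\hat T_k(z)=n^{|S|}\,\mathbf 1\{z_S=A\}\,\Big((q+1)(y^+-y^0)+y^+\,s(\Delta)^T(z-m)\Big).$$

**Step 5.** Update

$$\nu_{k+1}(z)\ \propto\ \nu_k(z)\big(1-a\hat T_k(z)+a^2\hat T_k(z)^2\big).$$

Increase $k$ by one, and return to Step 2 if $k<M$.

**Step 6.** Return one of $X_0,\dots,X_{M-1}$, chosen uniformly at random.

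The multiplier in Step 5 is positive, so the conditional means always exist. Since $\|R\|\le32/\varepsilon+1$, (2.1) gives

$$\|X_k-\theta\|,\ \|Y_k-\theta\|\ \le\ w(H+2)\ \le\ \varepsilon N/4. \tag{2.2}$$

Both measurement points therefore belong to $\Theta$.

Maintaining weights on candidates, with scores that depend on the current weights, follows Bubeck et al. (2017). Step 5 is a variant of the second-order multiplicative update of Cesa-Bianchi et al. (2007). The new part is the construction in Steps 2–4.

## 2.2 Properties of the Mean Score

Fix an iteration, condition on the past, and suppress $k$. For a candidate $z$, let $m_z$, $R_z$, and $Y_z$ be the quantities in Step 3 when $A=z_S$. Averaging over $A$ and the noise, the mean score is

$$T(z)=(q+1)\big(EL(Y_z)-EL(X)\big)+E\big[L(Y_z)\,s(\Delta)^T(z-m_z)\big], \tag{2.3}$$

where the expectations are over $\Delta$ and $U$.

**Lemma 2.1.** $\sum_z\nu(z)T(z)\ge0$.

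*Proof.* Draw $z$ from $\nu$, independently of $\Delta$ and $U$. Given $\Delta$, the vector $m_z$ has mean $\theta$, and the rounding that defines $R_z$ is unbiased. Hence $Y_z$ has conditional mean $X$. By Jensen's inequality, the first term of (2.3) has a nonnegative average.

Given $\Delta$, $U$, and $z_S$, the point $Y_z$ is fixed and $z-m_z$ has mean zero. The second term therefore averages to zero. Q.E.D.

The next lemma gives a random move that preserves the banded distribution but pushes the ends of each inner band strongly away from its center. The move is used only in the analysis.

**Lemma 2.2.** There is a pair $(t,t')$ of random variables, each with the banded distribution, such that

$$E(t'-t\mid t)=\frac{w+1}8\,s(t)+b(t),\qquad |b(t)|\le\frac12.$$

*Proof.* Let $P_j$ be the probability of a single point of $I_j$. Each inner band $I_j$ creates edges of weight $P_j/(4w)$ from its largest point to every point of $I_{j+1}$, and from its smallest point to every point of $I_{j-1}$. Edges are undirected, and parallel edges are allowed.

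From $t\in I_j$, cross each incident edge with probability equal to its weight divided by $P_j$. Otherwise stay at $t$.

The edges created by $I_j$ meet $t$ only if $s(t)\ne0$. In that case they have total probability $1/4$, and they contribute

$$s(t)\,\frac{1+\dots+w}{4w}=s(t)\,\frac{w+1}8$$

to the mean displacement. At most two other edges meet $t$, one in each direction. Each has probability at most $1/(2w)$ and length at most $w$, so their combined contribution has absolute value at most $1/2$.

The crossing probabilities sum to less than one. The move is reversible with respect to the banded distribution, and so preserves it. Q.E.D.

Let $z^\circ$ be a candidate nearest to $(1-\varepsilon/2)\theta^*$. Then

$$\|z^\circ-(1-\varepsilon/2)\theta^*\|\le\varepsilon N/8. \tag{2.4}$$

The following inequality plays the role of the inner product condition of Wang (2013). It holds for every convex loss.

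**Lemma 2.3.** $T(z^\circ)\le L^*+\varepsilon/2-EL(X)$.

*Proof.* Write $m$, $R$, and $Y$ for the quantities belonging to $z^\circ$. Put $u=z^\circ-m$ and $s=s(\Delta)$. Note that $\|u\|\le2N$, and that $u_i=s_i=0$ for $i\in S$. Fix a subgradient of $\bar L$ at each grid point, and let $g$ be the one at $Y$.

We first bound the difference of the two losses. Apply the move of Lemma 2.2 independently to the components of $\Delta$, obtaining $\Delta'$. The point $X'=[\theta]+\Delta'$ has the same distribution as $X$. The subgradient inequality gives

$$L(Y)-L(X')\le g^T\big(R-(\Delta'-\Delta)\big).$$

Average over $\Delta'$ given $(\Delta,U)$, take expectations, and multiply by $q$. This yields

$$q\big(EL(Y)-EL(X)\big)\le E\,g^T\big(qR-q\,b(\Delta)-\beta s\big). \tag{2.5}$$

We next bound the last term of (2.3). Fix a coordinate $i$. Condition on $U$, on the band containing $\Delta_i$, and on all other components of $\Delta$. This fixes $S$, $m$, $R$, and $u$. Denote the conditional expectation by $E'$.

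Suppose $i\notin S$. Then $Y$ is uniform on $w$ consecutive points of a coordinate line. Let $\ell_1,\dots,\ell_w$ be the losses at these points, let $\gamma_1,\dots,\gamma_w$ be the values of $g_i$, and let $\bar\gamma$ be the average of the $\gamma_t$. Convexity gives $\gamma_t\le\ell_{t+1}-\ell_t\le\gamma_{t+1}$. Summing,

$$w\bar\gamma-\gamma_w\le\ell_w-\ell_1\le w\bar\gamma-\gamma_1.$$

Since $\gamma_1\le\bar\gamma\le\gamma_w$, it follows that

$$|\ell_w-\ell_1-(w-1)\bar\gamma|\le\gamma_w-\gamma_1.$$

Now $E'[L(Y)s_i]=(\ell_w-\ell_1)/w$ and $E'[g_is_i]=(\gamma_w-\gamma_1)/w\ge0$. Because $|u_i|\le2N\le\beta$, we obtain

$$u_i\,E'[L(Y)s_i]\le(1-1/w)\,u_i\,E'[g_i]+\beta\,E'[g_is_i].$$

If $i\in S$, both sides are zero. Taking expectations and summing over $i$ gives

$$E\big[L(Y)s^Tu\big]\le E\,g^T\big((1-1/w)u+\beta s\big). \tag{2.6}$$

When (2.5) and (2.6) are added, the terms in $\beta s$ cancel. Therefore

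$$T(z^\circ)\le E\big[L(Y)+g^TV\big]-EL(X),\qquad V=qR-q\,b(\Delta)+(1-1/w)u. \tag{2.7}$$

Since $\|qR-(m-\theta)\|\le q$, we have for every outcome

$$\|V-(z^\circ-\theta)\|\le\frac{3q}2+\frac{2N}w\le\frac{13}{128}\,\varepsilon N.$$

Together with (2.2) and (2.4), this shows that

$$\|Y+V-(1-\varepsilon/2)\theta^*\|\le\Big(\frac{13}{128}+\frac14+\frac18\Big)\varepsilon N<\frac{\varepsilon N}2.$$

By (1.1), $L(Y)+g^TV\le\bar L(Y+V)\le L^*+\varepsilon/2$. Substitution in (2.7) completes the proof. Q.E.D.

## 2.3 Upper Bound for Finite Sample Performance

**Theorem 2.1.** Assume $0<\varepsilon\le1$ and $\varepsilon^2N\ge3084$. Put

$$G=16(1+\sigma^2)p^2N^2\exp\Big(\frac{72\,p}{\varepsilon}\,2^{-\varepsilon^2N/1028}\Big),\qquad a=\frac{\varepsilon}{8G},\qquad M=\Big\lceil\frac{32\,G\,p\log n}{\varepsilon^2}\Big\rceil.$$

Then the algorithm has expected error at most $\varepsilon$ for every convex loss. In particular, $Q\le2M$.

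*Remarks:*

1. As described, the algorithm stores a weight for each of the $n^p$ candidates. The theorem bounds the simulation effort only.

2. The measurement points are interior to $B$. The proof therefore works with any convex function $B\to[0,1]$ in place of $\bar L$, and any point of $B$ in place of $\theta^*$. This covers mixed discrete-continuous problems whose loss is the restriction of such a function.

*Proof.* Each coordinate belongs to $S$ independently with probability $2^{-H}$. Hence

$$E\,n^{|S|}=\big(1+(n-1)2^{-H}\big)^p\le\exp\Big(\frac{72\,p}\varepsilon\,2^{-\varepsilon^2N/1028}\Big).$$

Given the measurement points, the last factor of $\hat T_k(z)$ has root mean square at most

$$\big(2(q+1)+2pN\big)\sqrt{1+\sigma^2}\le4pN\sqrt{1+\sigma^2}.$$

Given $\Delta$, the event $A=z_S$ has probability $n^{-|S|}$. Thus $E\,\hat T_k(z)^2\le G$ for every $z$, conditionally on the past.

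For every real $x$ we have $\log(1+x+x^2)\ge x-x^2$. For $|x|\le1$ this follows from $e^x\le1+x+x^2$. For $|x|>1$ the left side is nonnegative and the right side is negative.

Apply this inequality to the multiplier in Step 5, and apply $\log t\le t-1$ to the normalizing constant. We get

$$\log\frac{\nu_{k+1}(z^\circ)}{\nu_k(z^\circ)}\ge-a\hat T_k(z^\circ)-a^2\hat T_k(z^\circ)^2+\sum_z\nu_k(z)\big(a\hat T_k(z)-a^2\hat T_k(z)^2\big).$$

By Lemmas 2.1 and 2.3, the right side has expectation at least

$$a\big(EL(X_k)-L^*-\varepsilon/2\big)-2a^2G.$$

The left sides sum to at most $p\log n$. Therefore

$$\frac1M\sum_{k<M}EL(X_k)-L^*\le\frac\varepsilon2+\frac{p\log n}{aM}+2aG\le\varepsilon.$$

Q.E.D.

# Chapter 3. Upper Bound for High Accuracy

Theorem 2.1 gives nothing when $\varepsilon^2N$ is small. In this chapter we construct an approximately convex function from grid measurements and minimize it by a random walk.

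## 3.1 Reduction to an Approximately Convex Function

Assume $\varepsilon\le1$ and $\varepsilon N\ge12$. Put

$$\Lambda=\log(2pN),\qquad \lambda=\min\Big\{1,\frac{12\Lambda}{\varepsilon N}\Big\},\qquad \kappa=\frac{2\lambda}N.$$

If $\lambda=1$, set $r=1$. Otherwise set $r=1+\lceil4\Lambda/\lambda\rceil$. In both cases $r\le\varepsilon N/2$ and $N^{-2}\le\kappa\le1/6$.

Let $\xi$ have independent integer components with $P(\xi_i=t)\propto(1+\lambda)^{-|t|}$ for $|t|\le r-1$. Let $B'=[-(N-r),N-r]^p$. For $x\in B'$ and an independent $U$ uniform on $[0,1]^p$, define

$$Y(x)=\lfloor x+U\rfloor+\xi,\qquad F(x)=E\,L(Y(x)),\qquad f(x)=E\,\bar L(x+\xi).$$

The function $F$ can be estimated from measurements. The function $f$ is convex, takes values in $[0,1]$, and satisfies $\min f\le L^*+r/N$ by (1.1).

**Lemma 3.1.** For $x\in B'$, we have $F(x)\ge f(x)$ and $F((1-\kappa)x)\le f(x)+2\kappa$.

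*Proof.* The first inequality is Jensen's inequality over $U$.

For the second, put $x'=(1-\kappa)x$, $Y=Y(x')$, and $\eta=E(\lfloor x'+U\rfloor-x'\mid Y)$. Then $\|\eta\|\le1$ and $Y=E(x'+\xi+\eta\mid Y)$. Hence

$$F(x')\le E\,\bar L(x'+\xi+\eta).$$

We claim that $\|\eta\|\le\lambda$ except with probability at most $\kappa$. This is immediate if $\lambda=1$. Otherwise, let $v$ be the fractional part of $x_i'$. If $|\xi_i|<r-1$, the likelihood ratio between rounding up and rounding down at the observed $Y_i$ is $\rho=(1+\lambda)^{\pm1}$. Bayes' formula gives

$$|\eta_i|=\frac{v(1-v)\,|\rho-1|}{1-v+v\rho}\le\lambda.$$

Some $|\xi_i|$ equals $r-1$ with probability at most $2p(1+\lambda)^{-(r-1)}\le2pe^{-2\Lambda}\le\kappa$. This proves the claim.

When $\|\eta\|\le\lambda$, the point $\xi+\eta/\kappa$ lies in $B$, and

$$x'+\xi+\eta=(1-\kappa)(x+\xi)+\kappa(\xi+\eta/\kappa).$$

The value of $\bar L$ there is at most $\bar L(x+\xi)+\kappa$. The exceptional event contributes at most $\kappa$. Q.E.D.

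The dilation by $1-\kappa$ matters because $f$ may be very steep. We remove its effect with a perspective construction, similar to the convex extension in Fokkema et al. (2024). Define

$$\Gamma(x)=\min_{0<s\le1}\frac{1+f(sx)}s,\qquad x\in B'.$$

Then $1+\min f\le\Gamma\le1+f\le2$, and the minimum is attained at some $s\ge1/2$.

Let $\mathcal S$ be the set of powers $(1-\kappa)^j$ that lie in $[1/8,1]$. Given estimates $\hat F$ of $F$, put

$$\tilde\Gamma(x)=\min_{s\in\mathcal S}\frac{1+\hat F(sx)}s. \tag{3.1}$$

**Lemma 3.2.** The function $\Gamma$ is convex and has Lipschitz constant $2/(N-r)$. If the estimates in (3.1) have errors at most $\kappa$, then $|\tilde\Gamma(x)-\Gamma(x)|=O(\kappa)$.

*Proof.* The perspective $t(1+f(x/t))$ is jointly convex, and $\Gamma$ is its minimum over $t\ge1$. So $\Gamma$ is convex.

For $x'\ne x$, put $\tau=\|x'-x\|/(N-r)$. The point $x'/(t+\tau)$ is a convex combination of $x/t$ and $(x'-x)/\tau\in B'$, with weights proportional to $t$ and $\tau$. Hence $\Gamma(x')\le\Gamma(x)+2\tau$.

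The inequality $F\ge f$ gives $\tilde\Gamma\ge\Gamma-8\kappa$. Conversely, let $s^*$ attain $\Gamma(x)$, and choose $s_1\in\mathcal S$ with $(1-\kappa)s^*<s_1\le s^*$. Convexity between $0$ and $s^*x$ gives $f(s_1x)\le f(s^*x)+\kappa$. The number $(1-\kappa)s_1$ belongs to $\mathcal S$. Using it in (3.1) and applying Lemma 3.1, we obtain

$$\tilde\Gamma(x)\le\frac{1+f(s^*x)+4\kappa}{(1-\kappa)^2s^*}\le\Gamma(x)+O(\kappa).$$

Q.E.D.

## 3.2 Random Walk and Number of Measurements

We use two published results.

- **Isoperimetry** (Dyer and Frieze, 1991; Lovász and Simonovits, 1993). Let $\mu$ be a probability measure with a continuous log-concave density on a convex body of Euclidean diameter $D$. If a piecewise flat surface divides the body into $W$ and $W^c$, the integral of the density over that surface is at least $(2/D)\min\{\mu(W),\mu(W^c)\}$.

- **Mixing** (Sinclair and Jerrum, 1989). Consider a finite lazy reversible chain with conductance $\phi$ and stationary distribution $\pi$. After $t$ steps, its total variation distance from $\pi$ is at most $(1-\phi^2/2)^t/\min\pi$.

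The next lemma is a form of the argument of Applegate and Kannan (1991). We include the proof to show the dependence on the temperature.

**Lemma 3.3.** Let $\Gamma:[-1,1]^p\to[1,2]$ be continuous and convex, and let $0<\kappa\le1$ and $1\le b\le p$. Divide the cube into $\lceil1/\kappa\rceil^p$ equal cells. Suppose $\tilde\Gamma$ is constant on each cell and $|\tilde\Gamma-\Gamma|\le C_0\kappa$. Then $(2p/\kappa)^{O(1)}e^{O(b)}$ evaluations of $\tilde\Gamma$ suffice to find a random cell with

$$E\,\tilde\Gamma\le\min\Gamma+O(p\kappa/b).$$

The implied constants depend only on $C_0$.

*Proof.* Put $\tau=\kappa/b$. Let $\mu$ and $\pi$ have densities proportional to $e^{-\Gamma/\tau}$ and $e^{-\tilde\Gamma/\tau}$. These densities are within a factor $e^{2C_0b}$ of each other.

Run the lazy nearest neighbor Metropolis chain for $\pi$ on the cells, whose side is $h\in[\kappa,2\kappa]$. The stationary flow between adjacent cells $x$ and $x'$ is $\min\{\pi(x),\pi(x')\}/(4p)$. The integral of the density of $\mu$ over their common face is at most $e^{2C_0b}\min\{\pi(x),\pi(x')\}/h$. Isoperimetry therefore gives

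$$\phi\ge\frac{h\,e^{-4C_0b}}{4p^{3/2}}.$$

Also, $\log(1/\min\pi)\le p\log\lceil1/\kappa\rceil+(1+2C_0\kappa)/\tau$. The stated number of steps thus brings the chain within total variation distance $\kappa$ of $\pi$.

Let $x^*$ minimize $\Gamma$, and put $\Gamma_0=\Gamma-\Gamma(x^*)$. The substitution $x\mapsto(x+x^*)/2$ and convexity give

$$\int e^{-\Gamma_0/(2\tau)}\le2^p\int e^{-\Gamma_0/\tau}.$$

Hence $E_\pi e^{\Gamma_0/(2\tau)}\le2^pe^{2C_0b}$. By Jensen's inequality,

$$E_\pi\Gamma_0\le2\tau(p\log2+2C_0b)=O(p\kappa/b).$$

Passing from $\Gamma$ to $\tilde\Gamma$, and from $\pi$ to the law of the chain, adds $O(\kappa)$. Q.E.D.

**Theorem 3.1.** There is an absolute constant $C$ such that, for $C/N\le\varepsilon\le1$,

$$Q\le(1+\sigma^2)(pN)^C\exp\Big(Cp\,\min\Big\{\frac1{\varepsilon N},\ \frac{\log(2pN)}{(\varepsilon N)^2}\Big\}\Big).$$

*Proof.* Identify $B'$ with $[-1,1]^p$ by scaling. On each cell, define $\tilde\Gamma$ by evaluating (3.1) at the center.

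Compute each estimate $\hat F(sx)$ when it is first needed, and store it. Use the median of $O(p\log(2/\kappa))$ sample means, each based on $O((1+\sigma^2)/\kappa^2)$ measurements at independent copies of $Y(sx)$. We may regard the whole table of estimates as drawn in advance. By Chebyshev's inequality, Hoeffding's inequality, and a union bound, all its errors are at most $\kappa$ with probability at least $1-\kappa$.

On this event, Lemma 3.2 shows that Lemma 3.3 applies with an absolute $C_0$. Let $x$ be the center of the cell obtained, and let $s$ attain the minimum in (3.1). Return a fresh copy of $Y(sx)$. Since $F(sx)\le\tilde\Gamma(x)-1+\kappa$ and $\min\Gamma=1+\min f$, the expected error, including the exceptional event, is at most

$$\frac rN+\frac{C_1p\kappa}b\le\frac\varepsilon2+\frac{2C_1p\lambda}{bN}$$

for an absolute constant $C_1$.

Take $b=\max\{1,\,4C_1p\lambda/(\varepsilon N)\}$, which is at most $p$ when $\varepsilon N\ge4C_1$. The error is then at most $\varepsilon$. Since $1/\kappa\le N^2$, the number of measurements has the stated bound. Q.E.D.

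# Chapter 4. Lower Bound for All Algorithms

At a point of a coarse grid in high dimension, many coordinates are tied. For a suitable symmetric loss, these ties leave a wide choice of supporting hyperplanes. We use that choice to lower the loss at a hidden point while changing very few grid values.

**Theorem 4.1.** There are absolute constants $c,C>0$ such that, for $1/N\le\varepsilon\le1/8640$,

$$Q\ge\frac12\exp\Big(\frac{c\,p\,e^{-C\varepsilon^2N}}{(\varepsilon N)^2}\Big)-1.$$

*Remark:* The proof uses exact measurements, and losses with Lipschitz constant at most $1/N$.

## 4.1 Description of the Loss Function

Put

$$K=960,\qquad D=9\varepsilon N,\qquad R=\min\{N,\lceil K^2D^2\rceil\},\qquad J=\max\{1,K^2D^2/N\},$$

and let $r=\lceil\sqrt{RJ}\,\rceil$. Under the assumptions of Theorem 4.1,

$$D\le\sqrt{RJ}/K,\qquad 1\le J\le r\le R\le N,\qquad r\le2\sqrt{RJ}.$$

We will prove

$$Q+1\ge\frac12\exp\Big(\frac{pe^{-J}}{10K^2R}\Big). \tag{4.1}$$

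This is trivial if $pe^{-J}<5R$, so we assume $pe^{-J}\ge5R$.

Choose a real $m>0$ such that $\sum_{j=1}^p1/(m+j)=J$. It exists because $J<\log p$. Comparison with an integral gives

$$m\ge pe^{-J}-1\ge\tfrac45\,pe^{-J}\ge4r.$$

Define the weights $v_j=1/(J(m+j))$. They sum to one, and $\sum_jv_j^2\le1/(J^2m)$. Let

$$h(t)=|t|+\max\{|t|-r,0\},\qquad L_0(x)=\max_\pi\sum_iv_{\pi(i)}\,h(x_i),$$

where $\pi$ ranges over permutations. The function $L_0$ is convex, and $0\le L_0\le2N$ on $B$. The maximum is attained by every permutation that gives larger weights to larger values of $|x_i|$.

## 4.2 Supporting Hyperplanes and Proof of the Bound

**Lemma 4.1.** For each $y\in\Theta$ and $\zeta\in\{-1,1\}^p$, there is an affine function $\ell_{y,\zeta}\le L_0$ with $\ell_{y,\zeta}(y)=L_0(y)$. These functions can be chosen so that, for fixed $y$ and uniform $\zeta$,

$$P\big(\ell_{y,\zeta}(R\zeta)>-D\big)\le\eta:=\exp\Big(-\frac m{8K^2R}\Big).$$

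*Proof.* Rank the coordinates by decreasing $|y_i|$, breaking ties by index. The coordinates with $|y_i|=k$ form *block $k$*, which occupies an interval of ranks. Let $u_k$ be the sum of $1/(m+j)$ over these ranks. Then $\sum_ku_k=J$.

Choose subgradients $d_i$ of $h$ at $y_i$ by

$$d_i=\begin{cases}-\zeta_i,&y_i=0,\\ \operatorname{sign}y_i,&0<|y_i|<r,\\ 2\operatorname{sign}y_i,&|y_i|\ge r.\end{cases}$$

Let $\pi$ be obtained from the ranking by any rearrangement within blocks. The affine function

$$\ell(x)=\sum_iv_{\pi(i)}\big(h(y_i)+d_i(x_i-y_i)\big)$$

lies below $L_0$ and agrees with it at $y$. Moreover,

$$\ell(R\zeta)=-rW+RZ,\qquad W=\frac1J\sum_{k\ge r}u_k,\qquad Z=\sum_iv_{\pi(i)}d_i\zeta_i. \tag{4.2}$$

We now choose the rearrangement. Consider a block $k$ with $1\le k<r$ that occupies the ranks $a+1,\dots,a+t$, where $t\ge2$. For $1\le j\le\lfloor t/2\rfloor$, pair rank $a+j$ with rank $a+j+\lceil t/2\rceil$. Within each pair, give the larger weight to the smaller value of $d_i\zeta_i$. A pair with weights $v>v'$ then contributes $-(v-v')/2$ to $EZ$.

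Let $\psi(u)=u^2/(1+u)$. Since $u_k\le t/(m+a)$, the weight differences in this block sum to at least

$$\frac1J\sum_{j\le\lfloor t/2\rfloor}\frac1{m+a+j}\cdot\frac{t/2}{m+a+t}\ \ge\ \frac1J\cdot\frac{u_k}3\cdot\frac{u_k}{2(1+u_k)}=\frac{\psi(u_k)}{6J}.$$

The block therefore contributes at most $-\psi(u_k)/(12J)$ to $EZ$. Block $0$ contributes $-u_0/J$, which satisfies the same bound. All other terms have mean zero.

If $W\ge1/2$, then (4.2) gives $E\,\ell(R\zeta)\le-r/2$.

Suppose $W<1/2$. The blocks below $r$ have total $u_k$ greater than $J/2$. Those with a single coordinate account for at most $r/m\le J/4$ of this total. At most $r$ blocks remain, and $\psi$ is increasing and convex with $\psi(0)=0$. Using $J\le r$, we get

$$EZ\le-\frac r{12J}\,\psi\Big(\frac J{4r}\Big)\le-\frac J{240\,r}.$$

In both cases,

$$E\,\ell(R\zeta)\le-\frac{\sqrt{RJ}}{480}=-\frac{2\sqrt{RJ}}K.$$

Finally, $Z$ is a sum of independent terms, one for each pair and one for each unpaired coordinate. Their absolute values have bounds whose squares sum to at most $4\sum_jv_j^2\le4/(J^2m)$. Hoeffding's inequality gives

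$$P\Big(Z-EZ>\frac{\sqrt{J/R}}K\Big)\le\exp\Big(-\frac{J^3m}{8K^2R}\Big)\le\eta.$$

Outside this event, $\ell(R\zeta)\le-\sqrt{RJ}/K\le-D$. Q.E.D.

*Proof of Theorem 4.1.* Call $y$ *uninformative* for $\zeta$ if $\ell_{y,\zeta}(R\zeta)\le-D$. Let $f_\zeta$ be the maximum of the constant $-D$ and the functions $\ell_{y,\zeta}$ over all uninformative $y$. Define

$$L_\zeta=\frac{f_\zeta+D}{3N},\qquad L_{\rm ref}=\frac{L_0+D}{3N}.$$

Each $L_\zeta$ is a convex loss with values in $[0,1]$, and $L_\zeta(R\zeta)=0$. At every uninformative point, $L_\zeta=L_{\rm ref}\ge3\varepsilon$.

Consider an algorithm that uses $Q$ measurements. Fix its internal randomness and run it on $L_{\rm ref}$ without noise. This determines at most $Q+1$ points, including the output. By Lemma 4.1, all of them are uninformative with probability at least $1-(Q+1)\eta$ over $\zeta$. On that event, the run on $L_\zeta$ is identical and has error at least $3\varepsilon$.

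If $(Q+1)\eta\le1/2$, averaging shows that the expected error is at least $3\varepsilon/2$ for some $\zeta$. Hence $Q+1>1/(2\eta)$, which gives (4.1). The theorem follows because $J\le1+81K^2\varepsilon^2N$ and $R\le162K^2(\varepsilon N)^2$. Q.E.D.

# Chapter 5. Formal Comparison of the Upper and Lower Bounds

We now combine Theorems 2.1, 3.1, and 4.1.

*Proof of Theorem 1.1.* By the choice of constants, we may assume that $\varepsilon\le1/8640$ and that $\varepsilon N$ exceeds a sufficiently large absolute constant. The lower bound follows from Theorem 4.1, after absorbing its constant factor into a power of $\varepsilon N$.

For the upper bound, suppose first that $\varepsilon^2N\le6000\log(\varepsilon N)$. Then $\Psi\le6001\log(\varepsilon N)$, and the exponent in Theorem 3.1 is at most

$$p\,(\varepsilon N)^{-1/2}\le p\,e^{-\Psi/12002}.$$

Suppose next that $\varepsilon^2N>6000\log(\varepsilon N)$. Then Theorem 2.1 applies, and $1/\varepsilon\le\varepsilon N$. The exponent in that theorem is at most

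$$p\,(\varepsilon N)^2e^{-\varepsilon^2N/1500}\le p\,e^{-\varepsilon^2N/3000}\le p\,e^{-\Psi/6000}.$$

In both cases, the remaining factor is at most $(1+\sigma^2)(pN)^C$. Q.E.D.

# Chapter 6. Conclusions

## 6.1 Summary

For convex losses on an integer box with values in $[0,1]$, and for $C/N\le\varepsilon\le c$, the exponential part of the measurement cost is governed by the single quantity $\varepsilon^2N+\log(\varepsilon N)$. When the first term dominates, a simultaneous perturbation method with two measurements per iteration attains the bound, up to the constant in the inner exponent. It needs no inner product assumption, because Lemma 2.3 derives the required inequality from convexity and the shape of the perturbation distribution.

## 6.2 Future Work

The first issue is computation. We do not know whether the bound of Theorem 2.1 can also be attained as a bound on running time.

The second issue is the constants. Ours are large and have not been optimized, so the results describe scaling and give no useful guarantee on small grids.

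The third issue is the power of $\varepsilon N$. For $\varepsilon\le N^{-1/2}$, the exponents in Theorems 3.1 and 4.1 differ by a factor of order $\min\{\varepsilon N,\log(2pN)\}$. We expect the lower bound to be the correct one.
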